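# Calibration Costs Two Examples, Recalibration Costs Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free recalibration withholds a calibration set from training, and its predictions become accurate only as that set grows. We determine how many examples really have to be withheld. Suppose an arbitrary learner makes accurate distribution predictions from $n$ examples. We give an algorithm on $n+2$ examples that remains accurate and is exactly calibrated under every distribution, including those on which the learner fails. If the learner outputs point predictions, or any other base predictions that need recalibration, then $n+3$ examples suffice. Neither result assumes stability. Both numbers are optimal: with one example fewer, no algorithm can make both its calibration error and its prediction error vanish, even if the learner is nearly perfect. In particular, leave-one-out methods such as the jackknife cannot be repaired to give accurate calibrated distributions for all learners.

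## 1 Introduction

A predicted distribution is calibrated if the label falls below its $p$-th quantile with probability $p$. Recalibration adds this property to a trained model. Modular conformal calibration (MCC; Marx et al., 2022) does so for almost any regression model, with calibration error $O(1/m)$ from $m$ examples that were not used in training.

These examples are the price of the guarantee. The learner cannot use them, and a small calibration set makes the recalibrated predictions noisy. Cross-validation uses the data more fully but loses the guarantee. Full conformal prediction keeps the guarantee, but for a general learner it does not output a distribution. We therefore ask: *how many examples, beyond those the learner needs, does it take to be both accurate and calibrated without assumptions?*

The answer is a constant, and it depends on the type of the base predictor.

1. We introduce *leave-two-out calibration*, which is exactly calibrated for every learner. It turns a distribution learner with error $\epsilon$ on $n$ examples into one with error $O((\epsilon+1/n)^{1/4})$ on $n+2$ examples (Theorem 1).
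2. We show that three extra examples recalibrate a base predictor of any type (Theorem 2). For stable base predictors two are enough, and the error can be as small as $O(n^{-1/2})$ (Proposition 1).
3. We prove that one extra example is not enough in the first setting, and that two are not enough in the second (Theorems 3 and 4). These bounds hold against all algorithms, and they persist if a small constant calibration error is allowed.

| Learner on $n$ examples | Extra examples that suffice | Extra examples that do not |
|---|---|---|
| Accurate distribution predictor | 2 (Theorem 1) | 1 (Theorem 3) |
| Accurate base predictor of any type | 3 (Theorem 2) | 2 (Theorem 4) |

## 2 Background

Examples $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ are i.i.d. from a distribution $P$, and $Z_0$ is the test example. A *distribution predictor* $H$ maps each $x$ to a nondecreasing function $H[x]:\mathbb R\to[0,1]$. As in conformal calibration, $H[x]$ may leave mass at $\pm\infty$. We write $\|\cdot\|$ for the supremum norm in $y$, and $[N]=\{1,\dots,N\}$.

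A *learner* is any measurable map from $n$ examples to a predictor. It need not be symmetric, and it may use a random seed, which we share among all its fits. It is defined at the one sample size $n$, so nothing is assumed about how it would behave with less data. An algorithm that receives $n+m$ labeled examples uses $m$ *extra examples*.

In MCC, the learner outputs a base predictor $f$. A calibration score $\varphi(f(x),y)$, increasing in $y$, is computed on the $m$ extra examples. The output is $H[x](y)=q(\varphi(f(x),y))$, where the nondecreasing interpolation function $q$ sends the $i$-th smallest score to about $i/(m+1)$.

**Example 1 (A perfect base predictor).** Let $f[x]$ be the true conditional CDF $F_{Y\mid x}$, assumed continuous, and use the score $f[x](y)$. The scores are uniform, so their median has standard deviation about $1/(2\sqrt m)$. MCC sends that median to $1/2$. It therefore distorts a perfect prediction by order $m^{-1/2}$, and it is consistent only if $m\to\infty$.

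**Calibration.** We use the calibration notion of Marx et al. (2022).

**Definition 1.** An algorithm with output $H$ is *$\gamma$-calibrated* if, for every $P$,
$$|\Pr(H[X_0](Y_0)\le p)-p|\le\gamma\qquad\text{for all }p\in[0,1].$$
The probability is over all examples and the algorithm's randomness. When $\gamma=0$, the algorithm is *exactly calibrated*.

Calibration alone can be achieved by uninformative predictions, so we also measure accuracy. A *target* is a fixed distribution predictor $F^\circ$ such that $F^\circ[X](Y)$ is uniform under $P$. The *error* of $H$ is $\mathbb E\|H[X_0]-F^\circ[X_0]\|$. A continuous $F_{Y\mid x}$ is a target. So is the output of MCC with unlimited calibration data, provided its score has a continuous distribution.

**Related Work.** Isotonic calibration (Kuleshov et al., 2018), conformal calibration (Vovk et al., 2019a) and MCC all use a separate calibration set. Das et al. (2026) optimize its size for split conformal intervals. Full conformal predictive distributions need no such set, but they require a monotonicity condition that restricts the learner (Vovk et al., 2017). Allen et al. (2025) obtain bands that contain a calibrated prediction, without producing that prediction.

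The closest methods are based on cross-validation. Cross-conformal predictive distributions are efficient but lose the calibration guarantee (Vovk, 2015; Vovk et al., 2019b). For intervals at nominal level $1-\alpha$, the jackknife+ guarantees coverage $1-2\alpha$, and the jackknife-minmax guarantees $1-\alpha$ by being conservative (Barber et al., 2021). Gasparin and Ramdas (2025) and Bhattacharyya et al. (2026) refine and extend this approach, and Ndiaye (2022) obtains coverage from known stability bounds. These guarantees are one-sided. An interval can be widened to be safe, whereas moving a CDF in either direction can miscalibrate it.

Known impossibility results concern training-conditional coverage (Bian and Barber, 2023), black-box tests of performance (Luo and Barber, 2024), and the error of cross-validation (Nachum et al., 2025). We know of no earlier determination of the number of examples that calibration requires.

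Several of our tools are borrowed. Barber et al. (2021) use the fact that two examples share a leave-two-out fit. Testing stability on the data and then adding Laplace-type noise resembles propose-test-release (Dwork and Lei, 2009). Our lower bounds use additive secret sharing (Karnin et al., 1983), the decomposition of Hoeffding (1948), and a game similar to the hat puzzles of Aggarwal et al. (2005).

## 3 Leave-Two-Out Calibration

In this section the learner outputs distribution predictors, and we have $N=n+2$ labeled examples. For distinct $j,l\in[N]$, let $F_{jl}=F_{lj}$ be the fit to the $n$ examples other than $Z_j$ and $Z_l$.

### 3.1 Warm-up

We first describe a version that suits learners whose fits usually coincide. We ignore ties here.

1. Call $j$ *trusted* if the fits $F_{jl}$, $l\ne j$, are all equal. This property does not depend on $Z_j$.
2. Two trusted indices $j,l$ share the fit $F_{jl}$, so all trusted indices have the same fit $F$. Let $R_j$ be the rank of $F[X_j](Y_j)$ among all $N$ examples. Trusted indices have distinct ranks.
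3. Draw $J$ uniformly from $[N]$. If $J$ is trusted, give the test example the rank $R'_J$ that it would have in place of $Z_J$. Otherwise give it a uniformly random rank among those that no trusted index holds.

The test example receives rank $r$ with probability
$$\frac1N+\frac1N\sum_{j\text{ trusted}}\big(\mathbb 1\{R'_j=r\}-\mathbb 1\{R_j=r\}\big).$$
Exchanging $Z_0$ and $Z_j$ negates the $j$-th term, so the rank is exactly uniform. If every index is trusted, the test example has been ranked against $n+1$ examples, although each fit omitted only two.

The second omitted example is used in step 2. Without it, many examples could claim the same rank, and the displayed expression could be negative.

### 3.2 Components of the Algorithm

To handle fits that agree only approximately, we replace ranks by a kernel and trust by a weight. Fix a bandwidth $h\in(0,1]$ and an integer $k\in[n+1]$.

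1. **Base predictor.** Let $\bar F_j=\frac1{n+1}\sum_{l\ne j}F_{jl}$. Define the held-out scores $S_{jl}=F_{jl}[X_j](Y_j)$ and $S_j=\bar F_j[X_j](Y_j)$.

2. **Interpolation.** For $r,v\in[0,1]$, let
$$K(r\mid v)=\frac{\cosh(\min(r,v)/h)\,\cosh((1-\max(r,v))/h)}{h\sinh(1/h)}.$$
This is a probability density in $r$, concentrated within about $h$ of $v$. Let $q_\omega(v)$ be its $\omega$-quantile.

3. **Trust.** Let $\delta_j(x)$ be the average of the $k$ largest values among $\|F_{jl}[x]-\bar F_j[x]\|$, $l\ne j$. It measures disagreement among the fits that omit $Z_j$. Crowding among their held-out scores is measured by
$$c_j=\max\Big\{1,\ \sup_r\frac1{n+1}\sum_{l\ne j}K(r\mid S_{lj})\Big\}.$$
The trust weight is
$$w_j(x)=\Big(1-\frac{2k}{Nh}\Big)_+\frac1{c_j}\exp\Big(-\frac{\delta_j(x)+\delta_j(X_j)}h\Big).$$

The unclaimed ranks of the warm-up become the function
$$\rho_x(r)=1-\frac1N\sum_{j=1}^N w_j(x)K(r\mid S_j).$$
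The key fact is that $\rho_x\ge0$ for every learner and every dataset (Lemma 2).

> **Algorithm 1: Leave-Two-Out Calibration**
>
> **Input:** a learner, examples $Z_1,\dots,Z_N$, parameters $h,k$, and a test feature $x$.
>
> Draw $J$ uniformly from $[N]$ and $\xi,\omega$ uniformly from $(0,1)$, independently.
>
> If $\xi\le w_J(x)$, **return** $H[x](y)=q_\omega(\bar F_J[x](y))$.
>
> Otherwise, **return** the constant function whose value is the $\omega$-quantile of the density proportional to $\rho_x$.

The first branch has the form of an MCC predictor. The second is an uninformative fallback, whose probability vanishes for accurate learners.

**Theorem 1.** *For every learner and all $h,k$, Algorithm 1 is exactly calibrated. Moreover, for each $\epsilon\ge0$ there are parameters $h,k$, depending only on $\epsilon$ and $n$, with the following property. Whenever the learner has error at most $\epsilon$ relative to a target $F^\circ$,*
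$$\mathbb E\|H[X_0]-F^\circ[X_0]\|\le27\,(\epsilon+1/n)^{1/4}.$$

The proof is in Appendix B. The calibration claim needs only exchangeability, and a wrong choice of $\epsilon$ affects only accuracy.

## 4 Choosing the Base Predictor

Theorem 1 applies to a learner that is already close to a calibrated target. We now turn to base predictors that may be badly miscalibrated or may not predict distributions at all.

### 4.1 Arbitrary Base Predictors

Let the learner output a base predictor $f$ of any type, with calibration score $\varphi$. Let $f^\circ$ be any fixed base predictor whose score $\varphi(f^\circ(X),Y)$ has a continuous CDF $G$. The target is its ideal recalibration,
$$F^\circ[x](y)=G(\varphi(f^\circ(x),y)).$$
The algorithm knows neither $f^\circ$ nor $G$. The *base error* of the learner is
$$\mathbb E\|G(\varphi(f(X_0),\cdot))-F^\circ[X_0]\|.$$
For point predictions with score $y-f(x)$, the base error is at most $\mathbb E|f(X_0)-f^\circ(X_0)|$ times the Lipschitz constant of $G$.

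Given $n+1$ examples, let $f_l$ be the fit that omits $Z_l$, and form the cross-conformal predictor
$$F^{\mathrm{cc}}[x](y)=\frac1{n+1}\sum_l\mathbb 1\{\varphi(f_l(X_l),Y_l)\le\varphi(f_l(x),y)\}.$$
We treat this construction as a learner on $n+1$ examples and pass it to Algorithm 1.

**Theorem 2.** *The resulting algorithm uses $n+3$ examples and is exactly calibrated. With parameters depending only on $\epsilon$ and $n$, its error is at most $44(\epsilon+1/n)^{1/8}$ whenever the base error is at most $\epsilon$.*

Only out-of-sample predictions are used, so the theorem covers models that interpolate their training data.

### 4.2 Stable Base Predictors

If in-sample scores are reliable, the third example is unnecessary. Consider the learner that runs MCC on its own training set, sending its $n$ distinct training scores to $1/(n+1),\dots,n/(n+1)$. This learner has no calibration guarantee by itself. Let
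$$\Delta_j=\max_{l,l'\ne j}\ \sup_x\|F_{jl}[x]-F_{jl'}[x]\|.$$

**Proposition 1.** *Suppose $\mathbb E\Delta_j\le\beta$ for this learner, with $\beta+1/n\le1$. Then Algorithm 1 with $k=1$ and $h=\sqrt{\beta+1/n}$ satisfies*
$$\mathbb E\|H[X_0]-\bar F_J[X_0]\|\le8\sqrt{\beta+1/n}.$$

When $\beta=O(1/n)$, exact calibration changes the prediction by $O(n^{-1/2})$. In Example 1, MCC needs order $n$ extra examples to reach this accuracy.

## 5 Fewer Examples Do Not Suffice

The algorithms in this section are unrestricted. They may know the learner's code, call it on any real or synthetic data, or ignore it.

**Theorem 3.** *For every $\tau>0$ there are $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\epsilon>0$. There are a finite feature space and a distribution learner on $n$ examples such that every $\gamma$-calibrated algorithm on $n+1$ examples has*
$$\mathbb E\|H[X_0]-F_{Y\mid X_0}\|\ge\tfrac14-\tau$$
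*under some $P$ for which $F_{Y\mid x}$ is continuous and the learner's error relative to it is at most $\epsilon$.*

The proof shows that the label falls between the predicted and true medians with probability at least $1/4-\tau$. In that form the constant is sharp. Conformal calibration with a single calibration example attains $1/4$ in Example 1. Thus, at the median, no use of $n+1$ examples improves asymptotically on the plain split in the worst case.

**Theorem 4.** *There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\epsilon>0$. There are a finite feature space and a point learner on $n$ examples, with score $y-f(x)$, such that every $\gamma$-calibrated algorithm on $n+2$ examples has error at least $10^{-5}$ for some $(P,f^\circ)$ with base error at most $\epsilon$.*

### 5.1 Connection to a Finite Game

Both proofs, given in Appendix C, reduce the problem to a game whose size does not depend on $n$.

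We first construct *decoy* distributions on which the learner overfits. It searches many random groupings of the examples for one with prescribed group counts. With a small constant probability, an algorithm then sees cross-validation results of our choosing, including results that look perfect.

Next we vary the population frequencies of the groups. Calibration forces a polynomial in those frequencies to be small, and hence forces each coefficient to be small. One coefficient says that the predictions made for the different groups must balance one another.

Finally, balance forces those predictions to be sums of pairwise transfers between groups, like the terms in the warm-up. With too few extra examples, transfers large enough for accuracy would produce negative probabilities.

## 6 Discussion

Accurate, distribution-free calibrated prediction does not require a growing calibration set. The least number of extra examples that works for every consistent learner is two for distribution predictors and three for general base predictors. The numbers are the same for exact and for asymptotic calibration.

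These results settle the number of examples, but not the best use of them. We do not claim that the exponents $1/4$ and $1/8$ are optimal, and the accuracy bounds require tuning to an upper bound on the learner's error. Algorithm 1 is randomized and makes $O(n^2)$ fits, or $O(n^3)$ in Theorem 2. We have not evaluated it empirically. The learners in the lower bounds are artificial, so they exclude guarantees for all learners without showing that leave-one-out methods fail on common ones.

## Appendix A. The Interpolation Kernel

**Lemma 1.** *For $0<h\le1$:*

*(a) $K$ integrates to one in each argument, and $K\le2/h$.*

*(b) $K(r\mid v')\ge e^{-|v-v'|/h}K(r\mid v)$, and $v\mapsto K(r\mid v)$ has total variation at most $4/h$.*

*(c) $q_\omega$ is nondecreasing, and $\mathbb E\sup_v|q_\omega(v)-v|\le2h$.*

*Proof.* Direct integration gives
$$\int_0^rK(t\mid v)\,dt=\frac{\sinh(r/h)\cosh((1-v)/h)}{\sinh(1/h)}\qquad(r\le v),$$
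$$\int_r^1K(t\mid v)\,dt=\frac{\cosh(v/h)\sinh((1-r)/h)}{\sinh(1/h)}\qquad(r\ge v).$$
At $r=v$ these sum to one, and $K$ is symmetric. Since $\cosh a\cosh b\le\cosh(a+b)$ for $a,b\ge0$, we have $K\le\coth(1/h)/h\le2/h$. This proves (a).

As a function of $v$, the kernel is continuous, increases on $[0,r]$ and decreases on $[r,1]$. Away from $v=r$ it satisfies $|\partial_v\log K|\le1/h$. This proves (b).

The displayed formulas show that the CDF of $K(\cdot\mid v)$ decreases in $v$, so $q_\omega$ is nondecreasing. For $r\le v$ we have $\sinh(r/h)\le e^{-(v-r)/h}\sinh(v/h)$, so the first integral is at most $e^{-|r-v|/h}$. By reflection, so is the second. Hence
$$|q_\omega(v)-v|\le h\log\frac1\omega+h\log\frac1{1-\omega}$$
for all $v$. The right side has mean $2h$. ∎

## Appendix B. Proofs of the Upper Bounds

**Lemma 2.** *For every dataset, every $x$ and every $r$, we have $\rho_x(r)\ge0$.*

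*Proof.* Let $\theta=2k/(Nh)$. If $\theta\ge1$, all weights vanish. Otherwise let $\Lambda\subset[N]$ consist of $k$ indices with the smallest values of $c_l$, and put $c^*=\max_{l\in\Lambda}c_l$.

For $j\notin\Lambda$, the definition of $\delta_j$ gives $\frac1k\sum_{l\in\Lambda}|S_{jl}-S_j|\le\delta_j(X_j)$. By Lemma 1(b) and Jensen's inequality,
$$e^{-\delta_j(X_j)/h}K(r\mid S_j)\le\frac1k\sum_{l\in\Lambda}K(r\mid S_{jl}).$$
Since $c_j\ge c^*$ for these $j$,
$$\sum_{j\notin\Lambda}w_j(x)K(r\mid S_j)
\le\frac{1-\theta}{c^*k}\sum_{l\in\Lambda}\sum_{j\ne l}K(r\mid S_{jl})
\le\frac{1-\theta}{c^*k}\sum_{l\in\Lambda}Nc_l
\le(1-\theta)N.$$
The $k$ terms with $j\in\Lambda$ contribute at most $2k/h=\theta N$. ∎

Let $\kappa_j$ be the supremum distance between the empirical CDF of $(S_{lj})_{l\ne j}$ and the uniform CDF.

**Lemma 3.**
$$\mathbb E\|H[X_0]-\bar F_J[X_0]\|\le2h+\frac{2k/N+2\,\mathbb E\delta_J(X_0)+4\,\mathbb E\kappa_J}{h}.$$

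*Proof.* By Lemma 1(c), the first branch of the algorithm contributes at most $2h$. The second contributes at most its probability, $\mathbb E[1-w_J(X_0)]$. The weight is a product of three numbers in $[0,1]$, so
$$1-w_j(X_0)\le\frac{2k}{Nh}+(c_j-1)+\frac{\delta_j(X_0)+\delta_j(X_j)}h.$$
Integration by parts and Lemma 1(a,b) give $c_j-1\le4\kappa_j/h$. The function $\delta_j$ depends on neither $Z_0$ nor $Z_j$, so $\mathbb E\delta_j(X_j)=\mathbb E\delta_j(X_0)$. ∎

We use the following inequality of Massart (1990). The supremum distance $D$ between the empirical CDF of $n+1$ i.i.d. uniform variables and the uniform CDF satisfies $\Pr(D>t)\le2e^{-2(n+1)t^2}$. In particular, $\mathbb ED\le2/\sqrt n$.

**Proof of Theorem 1.** The algorithm is well defined by Lemma 2, and its output is nondecreasing by Lemma 1(c). Given $Z_0,\dots,Z_N$, the fallback has probability
$$1-\frac1N\sum_jw_j(X_0)=\int_0^1\rho_{X_0}(r)\,dr.$$
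The conditional density of $H[X_0](Y_0)$ at $r$ is therefore
$$1+\frac1N\sum_{j=1}^Nw_j(X_0)\Big(K\big(r\mid\bar F_j[X_0](Y_0)\big)-K\big(r\mid\bar F_j[X_j](Y_j)\big)\Big).$$
The objects $\bar F_j$, $\delta_j$ and $c_j$ depend on neither $Z_0$ nor $Z_j$. Exchanging these two examples thus preserves $w_j(X_0)$ and negates the $j$-th term. Each term is bounded and so has mean zero. This proves exact calibration.

For accuracy, put $\eta=\epsilon+1/n$. The bound is trivial if $\eta>1/4$. Otherwise take $h=\eta^{1/4}$ and $k=\lceil N\sqrt\eta\rceil$. Then $k\le n+1$ and $k/N\le2\sqrt\eta$.

Each $F_{jl}$ has error at most $\epsilon$, and by convexity so does $\bar F_j$. Hence
$$\mathbb E\delta_j(X_0)\le\frac1k\sum_{l\ne j}\mathbb E\|F_{jl}[X_0]-\bar F_j[X_0]\|\le\frac{2N\epsilon}k\le2\sqrt\eta.$$

The values $S_l^\circ=F^\circ[X_l](Y_l)$ are i.i.d. uniform. Since $F_{jl}$ is trained without $Z_l$, we have $\mathbb E|S_{lj}-S^\circ_l|\le\epsilon$. Let $D$ be the distance above for $(S_l^\circ)_{l\ne j}$. For any $t>0$,
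$$\kappa_j\le D+t+\frac1{n+1}\sum_{l\ne j}\mathbb 1\{|S_{lj}-S^\circ_l|>t\}.$$
Taking $t=\sqrt\eta$ and applying Markov's inequality gives $\mathbb E\kappa_j\le4\sqrt\eta$. By Lemma 3, the error of $H$ is at most
$$\epsilon+2h+24\sqrt\eta/h\le27\eta^{1/4}.\qquad∎$$

**Proof of Theorem 2.** Calibration follows from Theorem 1. For accuracy, fix $t>0$ and call $l$ *good* if
$$\|G(\varphi(f_l(x),\cdot))-F^\circ[x]\|\le t$$
at both $x=X_l$ and $x=X_0$. The expected fraction of indices that are not good is at most $2\epsilon/t$.

For good $l$, the $l$-th indicator in $F^{\mathrm{cc}}[X_0](y)$ equals one if $S_l^\circ<F^\circ[X_0](y)-2t$. It equals zero if $S^\circ_l>F^\circ[X_0](y)+2t$. The error of $F^{\mathrm{cc}}$ is therefore at most $\mathbb ED+2t+2\epsilon/t$.

With $\eta=\epsilon+1/n$ and $t=\sqrt\eta$, this is at most $6\sqrt\eta$. Theorem 1 now gives error at most $27(7\sqrt\eta)^{1/4}\le44\eta^{1/8}$. ∎

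**Proof of Proposition 1.** We have $\delta_j(x)\le\Delta_j$. Fix $l'\ne j$. The $n+1$ values $F_{jl'}[X_l](Y_l)$, $l\ne j$, consist of the grid $1/(n+1),\dots,n/(n+1)$ and one further value in $[0,1]$. Their empirical CDF is thus within $1/(n+1)$ of the uniform CDF.

Each of these values differs from $S_{lj}$ by at most $\Delta_j$, so $\kappa_j\le\Delta_j+1/(n+1)$. Lemma 3 gives the bound $2h+6(\beta+1/n)/h=8h$. ∎

## Appendix C. Proofs of the Lower Bounds

Throughout, $m=1$ refers to Theorem 3, $m=2$ refers to Theorem 4, and $N=n+m$.

### C.1 The game

Fix integers $g,d,Q\ge2$. We call the elements of $[g]$ *groups* and the elements of $\{0,\dots,d-1\}$ *cells*. A *pattern* is a map $s$ from groups to cells.

A *configuration* $e$ assigns a pattern $e(U)$ to each multiset $U$ of $m+1$ groups. Its *$U$-coordinate* is $e(U)$ if $m=1$, and the restriction of $e(U)$ to the groups in $U$ if $m=2$. The coordinates can be chosen independently of one another. We also write $s$ for the configuration with $e(U)=s$ for all $U$.

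**Definition 2.** A *balanced strategy* is a family of probability vectors $\Gamma_a(e)$ on $[Q]$, indexed by groups $a$ and configurations $e$, such that:

- $\Gamma_a$ depends only on the coordinates $U$ that contain $a$;
- $\frac1g\sum_a\Gamma_a(e)$ is the uniform vector for every $e$.

**Lemma 4.** *Every balanced strategy has the form*
$$\Gamma_a=C_a+\sum_{b\ne a}\Phi_{ab},$$
*where $C_a$ is a constant vector, $\Phi_{ab}=-\Phi_{ba}$, and $\Phi_{ab}$ depends only on coordinates that contain both $a$ and $b$.*

*Proof.* Give the coordinates independent uniform distributions, and take the Hoeffding decomposition $\Gamma_a=\sum_{\mathcal U}\Gamma_a^{\mathcal U}$ over sets $\mathcal U$ of coordinates. This decomposition is linear, and the component $\Gamma_a^{\mathcal U}$ depends only on the coordinates in $\mathcal U$. The component vanishes if $\Gamma_a$ does not depend on one of those coordinates.

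For nonempty $\mathcal U$, let $I$ be the set of groups that lie in every member of $\mathcal U$. Then $\Gamma_a^{\mathcal U}=0$ for $a\notin I$, and balance gives $\sum_{a\in I}\Gamma_a^{\mathcal U}=0$. Thus, for $a\in I$,
$$\Gamma_a^{\mathcal U}=\sum_{b\in I}\frac{\Gamma_a^{\mathcal U}-\Gamma_b^{\mathcal U}}{|I|}.$$
Let $\Phi_{ab}$ be the sum of these summands over all nonempty $\mathcal U$ with $a,b\in I$, and let $C_a=\Gamma_a^\emptyset$. ∎

### C.2 The learner

Given $n$ and $\epsilon$, choose an integer $B$, and then integers $L$ and $M$, so large that
$$\max\Big\{\frac QB,\ \frac{(N+1)dB}L,\ \frac{(N+1)^2}M\Big\}\le\min\Big\{\frac\epsilon2,\frac1n\Big\}.\tag{1}$$

Each example will come from a uniformly random *individual* $v\in[M]$. A *table* has an entry
$$\mu(T,v)\in\{-dB,\dots,L\}\cup\{\text{blank}\}$$
for each $n$-subset $T\subset[M]$ and each $v\in[M]$. When $m=2$, entries exist only for $v\notin T$.

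Identify the possible entries with the elements of a cyclic group. Independently for each entry, draw $n+1$ *shares*, uniformly subject to summing to that entry. One share goes to the label of each member of $T$, and the last goes to the feature of $v$.

The feature of an individual consists of its name and its feature shares. To store the label shares, cut $[0,1)$ into equal subintervals, one for each possible list of shares. The fractional part of an individual's label is uniform on the subinterval for its list. The integer parts are specified below.

Suppose the learner is trained on $n$ distinct individuals $T$ and queried at the feature of $v$. It adds the shares to recover $\mu=\mu(T,v)$. It then predicts the uniform distribution on $[\mu,\mu+2B]$ if $m=1$, and the point $\mu$ if $m=2$. If the individuals are not distinct, or the entry is absent or blank, it makes a fixed default prediction. The learner and the finite feature space do not depend on the table.

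Now suppose the $N+1$ examples come from distinct individuals. Call $\mu(T,v)$ *visible* if $T$ consists of labeled individuals and $v$ is a labeled individual or the test individual. Any $n$ shares of an entry are independent and uniform, and an algorithm does not see the test label. Consequently:

> **(∗)** Given the table and the individuals, the law of the shares seen by an algorithm depends only on the visible entries.

**Good distributions.** Fix a pattern $s$. Draw $\mu_1,\dots,\mu_M$ independently and uniformly from $[L]$, set $\mu(T,v)=\mu_v$, and draw the shares. Define $P_s$ by giving an example from individual $v$ the integer part
$$\lfloor Y\rfloor=\mu_v+B\,s(A)+W.$$
Here the hidden group $A\in[g]$ and the offset $W\in\{0,\dots,B-1\}$ are independent, uniform, and drawn afresh for each example. The distribution $P_s$ is random, and $\Pr_s$ includes the average over its construction.

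### C.3 Reduction to the game

Partition $[0,1]$ into bins $I_1=[0,1/Q]$ and $I_r=((r-1)/Q,r/Q]$ for $2\le r\le Q$.

**Lemma 5.** *Fix $m,g,d,Q$. Consider a sequence of $\gamma$-calibrated algorithms on $n+m$ examples, on the feature spaces above, with $n\to\infty$ and $\gamma\to0$. There are a subsequence and a balanced strategy $\Gamma$ such that, for all $s,a,r$,*
$$\Pr\nolimits_s\big(A_0=a,\ H[X_0](Y_0)\in I_r\big)\to\Gamma_a(s)(r)/g.$$

*Proof.* Put $\eta=\gamma+1/n$. Implied constants depend only on $m,g,d,Q$.

*Step 1: decoy distributions.* Call $u\in\mathbb Z_{\ge0}^g$ *typical* if its entries sum to $N+1$ and each is within $n^{2/3}$ of $(N+1)/g$. Fix a typical $u$, a configuration $e$, and a probability vector $\pi$ on $[g]$ with all entries at least $1/(2g)$. Let $p_\pi$ be the multinomial probability function for $N+1$ draws from $\pi$, and set
$$R=\lceil\sqrt\eta/p_\pi(u)\rceil.$$

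Draw $R$ independent *groupings* $A^1,\dots,A^R:[M]\to[g]$, each with i.i.d. values from $\pi$. Also draw $\theta_1,\dots,\theta_M$ independently and uniformly from $[L]$.

Grouping $t$ is *active* on an $n$-set $T$ if subtracting the group counts of $T$ under $A^t$ from $u$ leaves a nonnegative vector. That vector represents a multiset $U$ of $m+1$ groups. If exactly one grouping $t$ is active on $T$, set
$$\mu(T,v)=\theta_v-B\,e(U)(A^t(v)).$$
Otherwise leave the entries for $T$ blank. Draw the shares, and give examples from individual $v$ the integer part $\theta_v+W$, with a fresh uniform offset $W$.

Each outcome of this construction is a distribution of i.i.d. examples, so the calibration guarantee holds on average over the construction. It also holds for the construction with an entirely blank table.

*Step 2: rounding the test label.* Let $\mathsf b$ be the index of the bin containing $H[X_0](\lfloor Y_0\rfloor)$. Since $H[X_0]$ is nondecreasing, fewer than $Q$ integers $y$ have $H[X_0](y)$ and $H[X_0](y+1)$ in different bins.

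In both the good and the decoy distributions, $W_0$ is independent of the pair $(H[X_0],\lfloor Y_0\rfloor-W_0)$. Hence $H[X_0](Y_0)$ lies in bin $\mathsf b$ except with probability at most $Q/B\le1/n$.

From now on we condition on the $N+1$ individuals being distinct. By (1), this changes probabilities by at most $1/n$. Under each decoy construction, the law of $\mathsf b$ is therefore uniform up to $O(\eta)$. The same holds for its law $\Gamma_{\mathrm{blank}}$ under the blank table.

*Step 3: expanding over groupings.* Let $\mathcal N$ be the set of count vectors $u'$ with sum $N+1$ and $\|u'-u\|_\infty\le m+1$. Let $E_t$ be the event that the counts of the $N+1$ individuals under $A^t$ lie in $\mathcal N$. These events are independent. Outside $E_t$, grouping $t$ is inactive on every $n$-subset of the labeled individuals.

For $u'\in\mathcal N$,
$$\frac{p_\pi(u')}{p_\pi(u)}=\prod_a\frac{u_a!}{u'_a!}\,\pi_a^{u'_a-u_a}=O(1).\tag{2}$$
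Also $p_\pi(u)=O(n^{-1/2})$, as is seen from its first binomial marginal. Thus $R\Pr(E_1)=O(\sqrt\eta)$, and two or more of the events occur with probability $O(\eta)$.

If no $E_t$ occurs, then $\mathsf b$ has law $\Gamma_{\mathrm{blank}}$ by (∗). Suppose exactly one occurs, with counts $u'$ and with the test individual in group $a$. Write $\Gamma_a^{u,u'}(e)$ for the conditional law of $\mathsf b$. Given these data, the arrangement of groups among the labeled individuals is uniform. By (∗), this law does not depend on $\pi$, $R$ or $t$.

Define
$$D_{u'}=\sum_a\frac{u'_a}{N+1}\big(\Gamma_a^{u,u'}(e)-\Gamma_{\mathrm{blank}}\big).$$
Step 2 gives
$$R\,(1-\Pr(E_1))^{R-1}\sum_{u'\in\mathcal N}p_\pi(u')D_{u'}=O(\eta).$$
We have $Rp_\pi(u)\ge\sqrt\eta$ and $(1-\Pr(E_1))^{R-1}=1-O(\sqrt\eta)$. Therefore
$$\sum_{u'\in\mathcal N}\frac{p_\pi(u')}{p_\pi(u)}D_{u'}=O(\sqrt\eta).\tag{3}$$

*Step 4: extracting one coefficient.* Multiply (3) by $\prod_a\pi_a^{m+1}$. By (2), each component becomes a homogeneous polynomial in $\pi$ of degree $g(m+1)$. Distinct $u'$ give distinct monomials.

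Such a polynomial is determined by its values on the part of the simplex where all $\pi_a\ge1/(2g)$. The supremum over that set is therefore a norm on a fixed finite-dimensional space. By equivalence of norms, every coefficient is $O(\sqrt\eta)$. The coefficient of $\prod_a\pi_a^{m+1}$ is $D_u$. Hence, uniformly over typical $u$ and all $e$,
$$\frac1g\sum_a\Gamma_a^{u,u}(e)=\text{uniform}+o(1).\tag{4}$$

When $u'=u$, the grouping is active on every $n$-subset $T$ of the labeled individuals. The corresponding $U$ lists the groups of the $m+1$ omitted individuals, so it contains the test group $a$. If $m=2$, the visible entries for $T$ concern only those omitted individuals. By (∗), $\Gamma_a^{u,u}(e)$ thus depends only on the coordinates that contain $a$.

*Step 5: comparison with the good distributions.* Under $\Pr_s$, condition on the hidden groups having counts $u$ and on $A_0=a$. For each sampled individual $v$, with hidden group $A$, put $\theta_v=\mu_v+Bs(A)$. Its visible entries are then $\theta_v-Bs(A)$, and its label has integer part $\theta_v+W$.

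Given the groups, these $\theta_v$ are within total variation $(N+1)dB/L\le1/n$ of independent uniform variables on $[L]$. By (∗), the conditional law of $\mathsf b$ is $\Gamma_a^{u,u}(s)+O(1/n)$.

Under $\Pr_s$, the counts $u$ are multinomial with uniform probabilities, and they are typical with probability $1-o(1)$. Given a typical $u$, we have $A_0=a$ with probability $1/g+o(1)$.

Average $\Gamma_a^{u,u}(e)$ over this multinomial law conditioned on typicality. The resulting arrays lie in a fixed compact set, so a subsequence converges. By Step 4 the limit is a balanced strategy, and by Steps 2 and 5 it has the stated property. ∎

### C.4 Proof of Theorem 3

Take $m=1$, $d=Q=2$, and an even $g$ with $1/(4(g-1))<\tau$. Let $s$ be uniform among the patterns that send exactly half of the groups to cell $0$.

Under $P_s$, the integer part of the label of $v$ is uniform on $\mu_v+\{0,\dots,2B-1\}$. The conditional CDF is continuous and lies within $1/(2B)$ of the uniform CDF on $[\mu_v,\mu_v+2B]$. By (1), the learner's error is at most $\epsilon$. Almost surely, $F_{Y\mid X_0}(Y_0)\le1/2$ exactly when $s(A_0)=0$.

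Suppose the theorem fails for this learner along a sequence with $n\to\infty$ and $\gamma\to0$. Take the strategy given by Lemma 5, keep the first component of each vector, and decompose it by Lemma 4.

Here $\Phi_{ab}$ depends only on the single coordinate $\{a,b\}$. Let $o_{ab}$ be its maximum minus its minimum. The coordinates can be chosen independently and $\Gamma_a\in[0,1]$, so $\sum_{b\ne a}o_{ab}\le1$. Thus $\sum_{a<b}o_{ab}\le g/2$.

Write $\sigma_a=\mathbb 1\{s(a)=0\}$. Each of the outcomes $(\sigma_a,\sigma_b)=(1,0)$ and $(0,1)$ has probability $g/(4(g-1))$. By antisymmetry,
$$\sum_a\mathbb E\big[(\sigma_a-\tfrac12)\Gamma_a(s)\big]
=\sum_{a<b}\mathbb E\big[(\sigma_a-\sigma_b)\Phi_{ab}(s)\big]
\le\frac g2\cdot\frac g{4(g-1)}.$$
The probability that exactly one of $H[X_0](Y_0)$ and $F_{Y\mid X_0}(Y_0)$ is at most $1/2$ therefore tends to
$$\frac12-\frac2g\sum_a\mathbb E\big[(\sigma_a-\tfrac12)\Gamma_a(s)\big]
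\ge\frac14-\frac1{4(g-1)}>\frac14-\tau.$$

It remains to bound this probability by the error. Fix $P_s$, $H$ and $X_0$. The sets where the two CDFs are at most $1/2$ are nested. On their difference, $F_{Y\mid X_0}(Y_0)$ lies in an interval of length $\|H[X_0]-F_{Y\mid X_0}\|$ with endpoint $1/2$. Since $F_{Y\mid X_0}(Y_0)$ is conditionally uniform, the probability is at most the error.

Far enough along the subsequence, some $P_s$ thus has error above $1/4-\tau$, a contradiction. ∎

### C.5 Proof of Theorem 4

Take $m=2$, $\ell=127$, $d=\ell+2$, $Q=2\ell$ and $g=(40\ell)^2$. The cells fall into three *classes*: cell $0$ is low, cells $1,\dots,\ell$ are middle, and cell $\ell+1$ is high. For a *shift* $j\in\{0,\dots,\ell\}$, define a law on cells by
$$\nu_j(0)=\frac j{2\ell},\qquad \nu_j(t)=\frac1{2\ell}\ \ (t\in[\ell]),\qquad \nu_j(\ell+1)=\frac{\ell-j}{2\ell}.$$
Under this law, middle cell $t$ corresponds to bin $j+t$. Let $\mathbb E_j$ denote expectation over a pattern with i.i.d. values from $\nu_j$. For a balanced strategy, put
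$$\Theta(j,t,r)=\frac1g\sum_b\mathbb E_j\big[\mathbb 1\{s(b)=t\}\,\Gamma_b(s)(r)\big],\qquad t\in[\ell],\ r\in[Q].$$
For each $j$, these numbers are nonnegative and sum to $1/2$. An accurate strategy would put nearly all of that mass on $r=j+t$.

**Lemma 6.** *Every balanced strategy satisfies*
$$\frac1{\ell+1}\sum_{j,t}\Theta(j,t,j+t)<\frac14.$$

*Proof.* Decompose the strategy by Lemma 4. For a group $a$ and a class $\sigma$, let
$$\psi_{a,\sigma}(j,t,r)=\sum_{b\ne a}\mathbb E\big[\mathbb 1\{s(b)=t\}\,\Phi_{ab}(s)(r)\big],$$
where $s(a)$ is uniform on class $\sigma$ and the other values are independent draws from $\nu_j$. By antisymmetry,
$$\Theta(j,t,r)=C(r)-\frac1g\sum_{a,\sigma}\nu_j(\sigma)\,\psi_{a,\sigma}(j,t,r),\tag{5}$$
where $C(r)=\sum_bC_b(r)/(2\ell g)$. Each class probability $\nu_j(\sigma)$ is affine in $j$.

*Step 1: a configuration with inconsistent shifts.* Fix $a$, $\sigma$, and laws $\lambda_1,\dots,\lambda_\ell$ on $\{0,\dots,\ell\}$, each with mean $\ell/2$. Build a random configuration $e$ as follows, making all draws independently.

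1. Draw $s(a)$ uniformly from class $\sigma$. Put each $b\ne a$ into a set $\Lambda$ with probability $1/2$, and give each $b\in\Lambda$ a uniform middle cell $s(b)$.
2. For each $b\in\Lambda$, draw $j_b\sim\lambda_{s(b)}$. Extend $s$ from $\Lambda\cup\{a\}$ to a pattern $s^b$ by making each remaining group low with probability $j_b/\ell$ and high otherwise.
3. If $U$ contains $a$ and some $b\in\Lambda$, let the $U$-coordinate be the restriction of $s^b$. Set all other coordinates to zero.

The last rule is unambiguous. A multiset of size three that contains $a$ and two members of $\Lambda$ lies within $\Lambda\cup\{a\}$, where all the $s^b$ agree.

For $b\in\Lambda$ we have $\Phi_{ab}(e)=\Phi_{ab}(s^b)$. Given $b\in\Lambda$, $s(b)=t$ and $j_b=j$, the values of $s^b$ outside $\{a,b\}$ are i.i.d. from $\nu_j$.

For $b\notin\Lambda\cup\{a\}$, the value $\Phi_{ab}(e)$ is determined by $\Lambda$, the values of $s$ on $\Lambda\cup\{a\}$, and $(s^c(b))_{c\in\Lambda}$. Given the first two, the $s^c(b)$ are independent, and each is low with probability $1/2$. This holds for every permitted choice of the $\lambda_t$. Consequently,
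$$\mathbb E\,\Gamma_a(e)(r)=C_{a,\sigma}(r)+\sum_{t,j}\lambda_t(j)\,\psi_{a,\sigma}(j,t,r),\tag{6}$$
where $C_{a,\sigma}$ does not depend on the $\lambda_t$. The left side is a probability vector in $r$. Denote it by $p_{a,\sigma}(r)$ when all the $\lambda_t$ are uniform.

*Step 2: directing the shifts toward one bin.* Let $P_0,P_1,P_2$ be the orthonormal polynomials of degrees $0,1,2$ for the uniform law on $\{0,\dots,\ell\}$. With $z=j-\ell/2$ and $V=\ell(\ell+2)/12$, they are
$$P_0=1,\qquad P_1=\frac z{\sqrt V},\qquad P_2=\frac{z^2-V}{\sqrt{(\ell-1)\ell(\ell+2)(\ell+3)/180}}.$$
Their squares are at most $1$, $3$ and $5$ on this set. Thus $\Pi(i,j)=\sum_{p=0}^2P_p(i)P_p(j)$ satisfies $|\Pi|\le9$.

For $0\le i\le\ell$, define
$$\chi_i(j)=\tfrac19\big((\ell+1)\mathbb 1\{i=j\}-\Pi(i,j)\big),$$
and put $\chi_i=0$ for other $i$. Then $\chi_i\ge-1$, and $\chi_i$ is orthogonal to every polynomial of degree at most two. It follows that, for each fixed $r$,
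$$\lambda_t(j)=\frac{1+\nu_j(\sigma)\chi_{r-t}(j)}{\ell+1}$$
is a probability law with mean $\ell/2$. Nonnegativity of (6) gives
$$-\frac1{\ell+1}\sum_{t,j}\nu_j(\sigma)\chi_{r-t}(j)\,\psi_{a,\sigma}(j,t,r)\le p_{a,\sigma}(r).$$

Sum over $r$ and the three classes, and average over $a$. By (5) and $\sum_j\chi_i(j)=0$,
$$\frac1{\ell+1}\sum_{j,t,r}\chi_{r-t}(j)\,\Theta(j,t,r)\le3.$$
Since $|\Pi|\le9$, the left side is at least $\frac19\sum_{j,t}\Theta(j,t,j+t)-\frac12$. Therefore
$$\sum_{j,t}\Theta(j,t,j+t)\le31.5<\frac{\ell+1}4.\qquad∎$$

**Proof of Theorem 4.** Under $P_s$, let $f^\circ$ predict $\mu_v$ at individual $v$. The residual $Y-f^\circ(X)$ has a continuous CDF. The learner agrees with $f^\circ$ at $X_0$ unless two of the $n+1$ individuals involved coincide. By (1), its base error is at most $\epsilon$.

Suppose the theorem fails for this learner along a sequence with $n\to\infty$ and $\gamma\to0$. Draw $j$ uniformly, draw $s$ with i.i.d. values from $\nu_j$, and then draw $P_s$. The test cell $t=s(A_0)$ is a middle cell with probability $1/2$. By Lemmas 5 and 6, far enough along a subsequence,
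$$\Pr\big(t\in[\ell],\ H[X_0](Y_0)\notin I_{j+t}\big)>\tfrac14.$$

Let $S^\circ=F^\circ[X_0](Y_0)$, which is uniform given $j$, $s$ and $P_s$. If the test cell is $t$, then $S^\circ$ lies between $|\{a:s(a)<t\}|/g$ and $|\{a:s(a)\le t\}|/g$. For each fixed middle cell, these two fractions have the endpoints of $I_{j+t}$ as their means, and their standard deviations are at most $1/(2\sqrt g)$. Summing over the middle cells gives
$$\Pr\big(t\in[\ell],\ S^\circ\notin I_{j+t}\big)\le\ell/\sqrt g=\tfrac1{40}.$$

Thus $H[X_0](Y_0)$ and $S^\circ$ lie in different bins with probability above $1/5$. The uniform variable $S^\circ$ is within $1/(40\ell)$ of a bin boundary with probability at most $1/10$. Hence
$$\mathbb E\|H[X_0]-F^\circ[X_0]\|\ge\mathbb E|H[X_0](Y_0)-S^\circ|\ge\frac1{400\ell}>10^{-5}.$$
Some $P_s$ has error at least this average, a contradiction. ∎
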